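\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\MC}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Global convergence of the nonparametric mini-batch DPOT iteration for convex target supports in dimension $n\ge 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
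\maketitle

\noindent\textbf{Abstract.} The DeepParticle method for optimal transport (DPOT) is a min-min optimization that updates a map and a mini-batch assignment in turn. Its known guarantees say that a map with small loss is close to the optimal one, but not that the iteration finds such a map. We prove that it does, for the nonparametric iteration in which the values of the map are free variables. We assume that the dimension is $n\ge3$, that the source has a compactly supported density, and that the target has a density bounded above and below on a convex body. For $n=3,4$ the target must also be a Lipschitz image of the uniform law on a cube. For every fixed step size in $(0,1)$, every $\delta>0$ and all sufficiently large batch sizes $N$, each iterate after $\delta N^{2/n}$ steps has mean squared error at most $\delta$, whatever the initialization. The same holds in expectation on sufficiently large data sets that are reshuffled at each epoch. The convergence is caused by the sampling of the batches: the full-batch iteration can remain forever at the map of maximal cost. No regularity of the optimal map is assumed and no noise is added. We obtain no rate in $N$.

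\section{Introduction}

Learning an optimal transport (OT) map from unpaired samples is a basic step in generative modelling, domain adaptation and color transfer. Most neural solvers go through the dual problem, which requires an adversary or a convex architecture. A primal method that only minimizes avoids both. Its objective, however, is not convex, and it is unclear whether training reaches the minimum.

For probability measures $\mu,\nu$ on $\R^n$, the Monge problem asks for the map $\bar T$ that minimizes $\|T-\Id\|_{L^2(\mu)}$ subject to $T_\sharp\mu=\nu$. Building on the DeepParticle method \cite{WXZ}, Li, Wang and Wang \cite{LWW} proposed to minimize
\begin{equation}\label{eq:P}
P(T)=\lambda\|T-\Id\|_{L^2(\mu)}+W_2(T_\sharp\mu,\nu),\qquad 0<\lambda<1 .
\end{equation}
The second term is a minimum over plans, which is recomputed on random batches during training. They proved that $\bar T$ is the only minimizer of $P$. Under regularity assumptions on $T_\sharp\mu$, they also bounded $\|T-\bar T\|_{L^2(\mu)}$ in terms of the optimality gap $P(T)-P(\bar T)$. This leaves open whether the iteration makes the gap small. Three lines of earlier work bear on that question.

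\smallskip
\noindent\textsl{Descent among transport maps.}
Angenent, Haker and Tannenbaum \cite{AHT} introduced a flow that lowers the cost while preserving the marginals; see also \cite{Bre}. The gradient of any potential, convex or not, is stationary for it. Nguyen and Nguyen \cite{NN} proved convergence for data close to the gradient of a strictly convex function. Conforti, Lacker and Pal \cite{CLP} constructed a diffusion on couplings that converges to the entropic optimum. Their proof uses relative entropy as a Lyapunov function, which is possible because the noise is Brownian.

\smallskip
\noindent\textsl{Mini-batch transport.}
The bias and consistency of a single mini-batch assignment are studied in \cite{Fat,BDN}. In the majorization-minimization scheme of \cite{GCMM}, model outputs are matched to data, and the batch enters the analysis as an error term. Closest to our question, Chambolle and Hertrich \cite{CH} iterate mini-batch OT together with reflow. They show that limit points are $N$-cyclically monotone, and they obtain optimality under a gradient constraint and further assumptions on the densities.

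\smallskip
\noindent\textsl{Escape from saddle points.}
Noise drives gradient methods away from strict saddles \cite{Pem,Jin}. Those results concern smooth objectives in finite dimension, with noise that is assumed to be non-degenerate. Here the state is a probability law and there is no smoothness. The noise is the output of an assignment problem, and its law depends on the state.

\medskip
\textbf{In this paper,} we prove that the nonparametric mini-batch DPOT iteration converges from every initialization, under the assumptions listed in the abstract (Assumption \ref{ass}). To our knowledge this is the first global convergence theorem for the iteration, as opposed to a consistency theorem for its loss.

First, the result controls every late iterate, uniformly in the initialization and for arbitrarily small fixed step sizes (Theorem \ref{thm:main}). If the batch size tends to infinity slowly enough, the iterates converge to $\bar T$ in $L^2$. Theorem \ref{thm:finite} transfers the fixed-batch result to large finite data sets.

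Second, mini-batching is the reason for convergence. There are data sets and step sizes for which the iteration with one full batch stays at the worst possible map, while the iteration with smaller batches approaches the best one (Section \ref{sec:full}).

Third, the proof needs neither an entropy nor a limit law for the noise. We find a range of scales on which the Kantorovich potential is almost quadratic. If the state is not optimal, this quadratic has an unstable direction. A local modification of the target batch shows that the assignment pushes a particle in that direction with positive probability. The particle then escapes exponentially fast, which forces the cost to decrease.

Section \ref{sec:prelim} collects the tools. Section \ref{sec:main} defines the iteration and proves its convergence. Section \ref{sec:ex} gives two examples, and Section \ref{sec:concl} states the limits of the result. Appendix \ref{app} contains the proofs of the tools.

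\paragraph{General notations}
$B(y,r)$ is the open ball, $B_r=B(0,r)$, and $|E|$ is Lebesgue measure. We write $\|\cdot\|$ for the $L^2$ norm of a random vector. The distance $W_2$ is defined with the cost $|x-y|^2$, so \eqref{eq:P} is $\sqrt2$ times the loss of \cite{LWW}. The batch size is $N$, and
\[
\sigma=N^{-1/n}.
\]
Constants $C$ never depend on $N$, on the iteration number or on the initialization.

\section{Preliminaries}\label{sec:prelim}

\begin{assumption}\label{ass}
The dimension is $n\ge3$. The source $\mu=f\ud x$ has compact support. The target $\nu=g\ud y$ is supported on a compact convex set $\Omega$ with nonempty interior, and $0<g_-\le g\le g_+<\infty$ on $\Omega$. If $n\in\{3,4\}$, then $\nu$ is also the image of the uniform law on $[0,1]^n$ under a Lipschitz map.
\end{assumption}

The last condition holds, for example, for a positive Lipschitz density on a box, by the Knothe--Rosenblatt map. Assumption \ref{ass} is in force in Sections \ref{sec:prelim} and \ref{sec:main}.

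By Brenier's theorem \cite[Theorem 2.12]{Vil}, the optimal coupling of $\mu$ and $\nu$ is unique and is induced by the gradient of a convex function. We take this function finite on $\R^n$ with subgradients in $\Omega$, and let $\bar T$ be a Borel selection of its subdifferential. Then $\bar T$ is bounded and continuous almost everywhere. Conversely, a coupling concentrated on the subdifferential of a convex function is optimal.

Let $\MC(\mu',\nu')$ be the maximum of $\E[X\cdot Y]$ over couplings of $\mu'$ and $\nu'$. The \emph{gap} of a coupling $(X,Y)$ of $\mu$ and $\nu$ is
\[
\G=\MC(\mu,\nu)-\E[X\cdot Y]=\tfrac12\big(\E|X-Y|^2-W_2^2(\mu,\nu)\big)\ge0 .
\]
The set of couplings is weakly compact, and both $\G$ and $\E|Y-\bar T(X)|^2$ are continuous on it. Uniqueness of the optimal coupling therefore gives
\begin{equation}\label{eq:stab}
\sup\big\{\E|Y-\bar T(X)|^2:\ \G\le\delta\big\}\longrightarrow0\qquad\text{as }\delta\to0 .
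\end{equation}

We use three tools, all proved in Appendix \ref{app}. The first bounds the bias of a batch. For $n\ge5$ it is due to Chizat et al.\ \cite{Chi}.

\begin{proposition}\label{prop:bias}
Let $\mu'$ be supported in $\bar B_D$, and let $\mu'_N,\nu_N$ be independent empirical measures of $N$ samples from $\mu'$ and $\nu$. Then $\E\,\MC(\mu'_N,\nu_N)\ge\MC(\mu',\nu)-C\sigma^2$, where $C$ depends only on $D$ and $\nu$.
\end{proposition}

The second provides a dual potential for an assignment that does not depend on the first source point. It is the quadratic case of a theorem of Leonard \cite{Leo}; the same potential is used for conformal prediction in \cite{Ndi}. An assignment $\alpha$ of sources $z_1,\dots,z_N$ to targets $y_1,\dots,y_N$ is \emph{optimal} if it maximizes $\sum_i z_i\cdot y_{\alpha(i)}$, or equivalently minimizes the quadratic cost.

\begin{lemma}\label{lem:insert}
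Fix $z_2,\dots,z_N$ and $y_1,\dots,y_N$. Let $m_l$ be the maximum of $\sum_{i\ge2}z_i\cdot y_{\alpha(i)}$ over bijections $\alpha$ from $\{2,\dots,N\}$ to $\{1,\dots,N\}\setminus\{l\}$, and put
\[
\phi(z)=\max_l\,(z\cdot y_l+m_l).
\]
For every $z_1$ and every optimal assignment $\alpha$, we have $y_{\alpha(i)}\in\partial\phi(z_i)$ for all $i=1,\dots,N$.
\end{lemma}

The third says that, among sufficiently many separated ranges of scales, there is one on which a convex function is almost quadratic near most points. The number of ranges does not depend on their lengths. This is a form of quantitative differentiation \cite{Dor}, and the pigeonhole choice of scales follows \cite{Tao}. Fix a smooth probability density $\chi$ compactly supported in $B_1$. Let $\chi_r=r^{-n}\chi(\cdot/r)$ and $A^u_r=D^2(u*\chi_r)$.

\begin{lemma}\label{lem:diff}
Fix $D$. For every $\beta>0$ there is $\Lambda\ge1$, and then for every $\eta\in(0,1)$ there are $J\in\mathbb N$ and $\Theta\ge1$, with the following property. Let $u$ be convex and $D$-Lipschitz on $\R^n$. Let $[r_i,r_i']\subset(0,1]$, $1\le i\le J$, be intervals with $r_{i+1}\ge\Theta r_i'$. Then there are an index $i$ and a Borel set $E\subset\Omega$ with $|\Omega\setminus E|\le\beta$ such that, for every $y\in E$, the function $u$ is differentiable at $y$, the matrix $A=A^u_{r_i}(y)$ satisfies $0\le A\le\Lambda I$, and
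\begin{equation}\label{eq:diff}
|z-\nabla u(y)-Ah|\le\eta r\qquad\text{whenever } r\in[r_i,r_i'],\ |h|\le r,\ z\in\partial u(y+h).
\end{equation}
\end{lemma}

\section{The mini-batch DPOT iteration}\label{sec:main}

Section \ref{sec:iter} defines the iteration with unlimited data. Section \ref{sec:conv} proves its convergence, and Section \ref{sec:finite} treats finite data sets.

\subsection{The iteration and its energy inequality}\label{sec:iter}

Consider a proximal gradient step of size $h$ for \eqref{eq:P}, starting from a map $T$ with $T_\sharp\mu=\nu$. The gradient step on the first term gives
\[
(1-\theta)T+\theta\,\Id,\qquad \theta=h\lambda/\|T-\Id\|_{L^2(\mu)} .
\]
The second term is the distance to the set of maps with law $\nu$, and this distance is now at most $h\lambda<h$. Its proximal step is therefore the projection onto that set, which is an OT problem from the current outputs to $\nu$. With a constant $\theta$, the same two steps are exact alternating minimization, over the map and the plan, of $\theta\|T-\Id\|_{L^2(\mu)}^2+(1-\theta)W_2^2(T_\sharp\mu,\nu)$. As in \cite{LWW}, we solve the OT problem on a batch.

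To cover both cases, fix a Lipschitz step rule $\vartheta:[0,\infty)\to[\theta_-,\theta_+]\subset(0,1)$. The loss \eqref{eq:P} with $h\lambda<W_2(\mu,\nu)$ corresponds to $\vartheta(c)=h\lambda/\sqrt c$ on the range of possible costs $c$.

\begin{definition}\label{def}
Let $X\sim\mu$, and let $Y_0$ be square integrable, with an arbitrary joint law. For instance, $Y_0=T_0(X)$ for any map $T_0\in L^2(\mu)$. Given $(X,Y_k)$, define $Y_{k+1}$ as follows.
\begin{enumerate}
\item Put $\theta_k=\vartheta(\E|Y_k-X|^2)$ and form the point $(1-\theta_k)Y_k+\theta_kX$.
\item Independently of the past, draw $N-1$ independent copies of this point, called its \emph{companions}, and $N$ independent targets from $\nu$. Choose an optimal assignment of the $N$ points to the targets, uniformly at random if there are ties. Let $Y_{k+1}$ be the target assigned to the original point.
\end{enumerate}
\end{definition}

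Optimal assignments are unchanged by dilating the sources. We may therefore use the source point
\[
Z_k=Y_k+\tau_kX,\qquad \tau_k=\frac{\theta_k}{1-\theta_k}\in[\tau_-,\tau_+]\subset(0,\infty).
\]
Fix $D$ such that $|y+\tau x|\le D$ for $y\in\Omega$, $x\in\supp\mu$ and $\tau\le\tau_+$. Let $\pi_k$ be the law of $(X,Y_k)$. For $k\ge1$,
\begin{equation}\label{eq:dom}
Y_k\sim\nu\qquad\text{and}\qquad\pi_k\le N\,\mu\otimes\nu .
\end{equation}
The first property follows from exchangeability of the sources. The second holds because $Y_k$ is one of $N$ targets, each independent of $X$. In particular $Z_k$ has a density, and the optimal assignment at step $k\ge1$ is almost surely unique.

Let $\phi_k$ be the function of Lemma \ref{lem:insert} built from the companions and targets of step $k$. The functions $\phi_k,\phi_{k+1},\dots$ are independent of each other and of $(X,Y_k)$, and
\begin{equation}\label{eq:step}
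Y_{k+1}=\nabla\phi_k(Z_k)\qquad\text{almost surely, for }k\ge1 .
\end{equation}
Write $\G_k$ for the gap of $(X,Y_k)$.

\begin{lemma}\label{lem:energy}
There are $c_0,C_0>0$ such that, whenever $Y_k\sim\nu$,
\begin{equation}\label{eq:energy}
\G_{k+1}\le\G_k-c_0\|Y_{k+1}-Y_k\|^2+C_0\sigma^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu'$ be the law of $Z_k$. By exchangeability and Proposition \ref{prop:bias},
\[
\E[Z_k\cdot Y_{k+1}]=\E\,\MC(\mu'_N,\nu_N)\ge\MC(\mu',\nu)-C\sigma^2\ge\E[Z_k\cdot Y_k]-C\sigma^2 .
\]
Since $Y_k$ and $Y_{k+1}$ have the same law,
\[
\E[Z_k\cdot(Y_{k+1}-Y_k)]=\tau_k(\G_k-\G_{k+1})-\tfrac12\|Y_{k+1}-Y_k\|^2 .
\]
Combine the two displays and divide by $\tau_k$.
\end{proof}

\subsection{Global convergence}\label{sec:conv}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, fix the step rule $\vartheta$, and consider the iteration of Definition \ref{def}.
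\begin{enumerate}
\item[(i)] For all $\delta,K>0$ there is $N_*$ such that, for $N\ge N_*$, every initialization and every $k\ge1$,
\[
\G_k\le\delta+\big(\G_1-KkN^{-2/n}\big)_+ .
\]
\item[(ii)] For every $\delta>0$ there is $N_*$ such that, for $N\ge N_*$ and every initialization,
\[
\E|Y_k-\bar T(X)|^2\le\delta\qquad\text{for all }k\ge\delta N^{2/n}.
\]
\item[(iii)] Run the iteration in stages, with batch size $N_s\to\infty$ and at least $N_s^{2/n}$ steps in stage $s$. Then $Y_k\to\bar T(X)$ in $L^2$ for every initialization.
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:energy} gives no decrease when the particles move by only $O(\sigma)$ per step. This is what happens near a spurious fixed point. The core of the proof is that such slow motion cannot last unless the state is nearly optimal.

\begin{proposition}\label{prop:escape}
For all $M\ge1$ and $\delta>0$ there are $L$ and $N_*$ with the following property. If $N\ge N_*$, $k\ge1$ and $\G_k>\delta$, then
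\[
\|Y_{k+j}-Y_k\|>jM\sigma\qquad\text{for some }1\le j\le L .
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $M\ge1$ with $c_0M^2-C_0\ge K$, and apply Proposition \ref{prop:escape} with $\delta/2$. If $\G_k>\delta/2$, then for some $j\le L$ the Cauchy--Schwarz inequality gives
\[
\sum_{l=0}^{j-1}\|Y_{k+l+1}-Y_{k+l}\|^2>jM^2\sigma^2 .
\]
By \eqref{eq:energy}, $\G_{k+j}\le\G_k-Kj\sigma^2$. Start from $k_0=1$. Put $k_{i+1}=k_i+j$ with such a $j$ if $\G_{k_i}>\delta/2$, and $k_{i+1}=k_i+1$ otherwise. Induction gives
\[
\G_{k_i}\le\max\big\{\delta/2+C_0\sigma^2,\ \G_1-K(k_i-1)\sigma^2\big\}.
\]
Every $k$ is at most $L-1$ steps after some $k_i$, and the gap grows by at most $C_0\sigma^2$ per step. Hence
\[
\G_k\le\max\big\{\delta/2,\ \G_1-K(k-L)\sigma^2\big\}+C_0L\sigma^2 .
\]
This proves (i) once $(K+C_0)L\sigma^2\le\delta/2$. Since $\G_1$ is bounded uniformly in the initialization, (ii) follows from (i) and \eqref{eq:stab}.

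For (iii), part (i) shows that the gap at the end of stage $s$ tends to zero. By \eqref{eq:energy} and (i), the gap during stage $s+1$ exceeds that value by at most $o(1)$. Now apply \eqref{eq:stab}.
\end{proof}

The rest of Section \ref{sec:conv} proves Proposition \ref{prop:escape}.

\subsubsection{Unstable directions and the choice of scales}

A slow state that is not optimal has an unstable direction on a set of positive measure. The next lemma is the place where convexity of $\Omega$ is needed.

\begin{lemma}\label{lem:unstable}
For every $\delta>0$ there is $\kappa\in(0,1)$ with the following property. Let $(X,Y)$ be a coupling of $\mu$ and $\nu$ with gap larger than $\delta$. Let $\tau\in[\tau_-,\tau_+]$, and let $u$ be convex and $D$-Lipschitz on $\R^n$. Suppose that $Y+\tau X\in\partial u(\bar Y)$ almost surely, for some $\bar Y$ with $\|\bar Y-Y\|\le\kappa$. Then
\[
\nu\{y:\lambda_{\min}(A^u_r(y))\le1-\kappa\}\ge\kappa\qquad\text{for all }0<r\le\kappa .
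\]
\end{lemma}

\begin{proof}
Otherwise take counterexamples with $\kappa\to0$, normalized by $u(0)=0$. Along a subsequence the functions converge locally uniformly, the parameters $\tau$ converge, and the laws of $(X,Y,\bar Y)$ converge weakly. We use the same letters for the limits. The limit coupling has gap at least $\delta$. Subdifferentials are closed under these limits, so $Y+\tau X\in\partial u(Y)$ almost surely.

The mollified Hessians are nonnegative everywhere. They are at least $(1-\kappa)I$ on $\Omega$, outside a set of Lebesgue measure at most $\kappa/g_-$. Hence $D^2u\ge I$ in the interior of $\Omega$, in the sense of distributions. Because $\Omega$ is convex, $\psi=u-|\cdot|^2/2$ is a convex function there. As $\tau X\in\partial\psi(Y)$ almost surely, the limit coupling is optimal. This is a contradiction.
\end{proof}

\paragraph{Constants.}
Fix $M$ and $\delta$. We choose the remaining constants in the following order.

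\begin{enumerate}
\item[(a)] Take $\kappa$ from Lemma \ref{lem:unstable} and put $q=1+\kappa/4$. Take $\Lambda$ from Lemma \ref{lem:diff} with $\beta=\kappa/(10g_+)$.
\item[(b)] Choose $M_1,f_1\ge1$ with $M^2/M_1^2+\mu\{f>f_1\}\le\kappa g_-/(20g_+)$, and put
\[
H=f_1g_+\tau_-^{-n}|B_1|M_1^n,\qquad
a=\min\Big\{\frac12,\ \frac{g_-|B_1|}{4^{n+1}H(\Lambda+1)^{n-1}}\Big\}.
\]
\item[(c)] Put $\varepsilon=\min\{1/(16\Lambda),\kappa/(28n)\}$ and $\eta=\varepsilon a^2/(96\Lambda)$. Take $J$ and $\Theta$ from Lemma \ref{lem:diff}.
\item[(d)] For $R\ge1$ put
\[
m(R)=\Big\lceil\frac{10g_+|B_1|}{\kappa}\Big(\frac{16\Lambda R}{a}\Big)^n\Big\rceil,\qquad
\omega(R)=\Big(\frac{g_-}{2^{n+1}g_+}\Big)^{m(R)}.
\]
Let $L_Q$ be the least integer with $q^{L_Q-1}\ge2Q$. Since $L_Q=O(\log Q)$, we can choose $Q=Q(R)\ge2\Lambda$ with
\begin{equation}\label{eq:Q}
L_Q^3M^2/Q^2<\omega(R)\kappa/4 .
\end{equation}
\item[(e)] Take $R_1\ge M_1/\eta$ large enough for \eqref{eq:flatprob} and \eqref{eq:drift} below. These two conditions do not involve the quantities in (d). Put $R_{i+1}=16\Theta Q(R_i)R_i/a$ and $L=\max_{i\le J}L_{Q(R_i)}$.
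\item[(f)] Put $r_i=R_i\sigma$ and $r_i'=16Q(R_i)r_i/a$. Take $N$ so large that $M\sigma\le\kappa$, $r_J'\le\kappa$, and $\nu\{y:B(y,r_J')\not\subset\Omega\}\le\kappa/10$.
\end{enumerate}

Suppose that Proposition \ref{prop:escape} fails at some time $k\ge1$, and relabel that time as $0$. Then \eqref{eq:dom} and \eqref{eq:step} hold from time $0$ on, $\G_0>\delta$, and
\begin{equation}\label{eq:slow}
\|Y_j-Y_0\|\le jM\sigma\qquad(1\le j\le L).
\end{equation}
Since $\vartheta$ is Lipschitz and the supports are bounded, there is $C_1$ such that
\begin{equation}\label{eq:tau}
|(\tau_j-\tau_0)X|\le C_1jM\sigma\qquad(1\le j\le L).
\end{equation}

Write $(Y,Z)=(Y_0,Z_0)$ and let $\gamma$ be its law. By \eqref{eq:step}, \eqref{eq:slow} and independence, $\phi_0$ has a realization $\bar\phi$ for which $\bar Y=\nabla\bar\phi(Z)$ satisfies $\|\bar Y-Y\|\le M\sigma$. Fix this deterministic function and put
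\[
u(y)=\max_{|z|\le D}\,\big(z\cdot y-\bar\phi(z)\big).
\]
Then $u$ is convex and $D$-Lipschitz, and $z\in\partial u(\nabla\bar\phi(z))$ at every differentiability point $z\in\bar B_D$ of $\bar\phi$. Apply Lemma \ref{lem:diff} to $u$ to obtain $i$ and $E$. From now on write
\[
R=R_i,\quad\rho=r_i=R\sigma,\quad Q=Q(R),\quad m=m(R),\quad\omega=\omega(R),\quad A=A^u_\rho(Y).
\]

\begin{lemma}\label{lem:base}
There is an event $\mathcal B$, determined by $(X,Y)$, with $\Prob(\mathcal B)\ge3\kappa/5$, on which
\[
Y\in E,\quad B(Y,r_i')\subset\Omega,\quad|\bar Y-Y|\le M_1\sigma,\quad aI\le A\le\Lambda I,\quad\lambda_{\min}(A)\le1-\kappa .
\]
\end{lemma}

\begin{proof}
Let $\mathcal R=\{|\bar Y-Y|\le M_1\sigma,\ f(X)\le f_1\}$. By (b), $\Prob(\mathcal R^c)\le\kappa g_-/(20g_+)$. By \eqref{eq:dom}, the restriction of the law of $(Y,Z)$ to $\mathcal R$ has density at most $Nf_1g_+\tau_-^{-n}$. On $\mathcal R$, the point $Y$ lies within $M_1\sigma$ of $\nabla\bar\phi(Z)$. Integrating in $y$ and using $N\sigma^n=1$, we get
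\begin{equation}\label{eq:Zdens}
\Prob(\mathcal R,\ Z\in V)\le H|V|\qquad\text{for every Borel set }V.
\end{equation}
Let $E'$ be the set of $y$ with $\Prob(\mathcal R^c,\ Y\in B(y,\rho))>\frac12g_-|B_\rho|$. By Fubini's theorem, $|E'|\le2\Prob(\mathcal R^c)/g_-$, so $\nu(E')\le\kappa/10$. Define
\[
\mathcal B=\mathcal R\cap\{Y\in E\setminus E',\ B(Y,r_i')\subset\Omega,\ \lambda_{\min}(A)\le1-\kappa\}.
\]
Lemma \ref{lem:unstable} and the four bounds on the excluded events give $\Prob(\mathcal B)\ge\kappa-4\kappa/10$.

It remains to bound $A$ from below. Fix $y\in E\setminus E'$ with $B(y,r_i')\subset\Omega$. The event $\mathcal R\cap\{Y\in B(y,\rho)\}$ has probability at least $\frac12g_-|B_\rho|$. On it, $|\bar Y-y|\le2\rho$. By \eqref{eq:diff} at scale $2\rho$, the point $Z$ then lies in a box centered at $\nabla u(y)$ with sides $4(\lambda_l+\eta)\rho$, where the $\lambda_l$ are the eigenvalues of $A^u_\rho(y)$. Now \eqref{eq:Zdens} gives
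\[
\tfrac12g_-|B_1|\le4^nH(\Lambda+1)^{n-1}(\lambda_{\min}+\eta).
\]
Thus $\lambda_{\min}+\eta\ge2a$. Since $\eta\le a$, we get $\lambda_{\min}\ge a$.
\end{proof}

\subsubsection{The batch potentials are almost quadratic}

On $\mathcal B$, we say that $\phi_j$ is \emph{flat at scale} $s$ if
\begin{equation}\label{eq:flat}
|y-Y-A^{-1}(z-Z)|\le\varepsilon s\qquad\text{whenever }|z-Z|\le s,\ y\in\partial\phi_j(z).
\end{equation}
This property involves only $(X,Y)$ and $\phi_j$. It does not involve the path of the particle after time $0$.

\begin{lemma}\label{lem:flat}
For $0\le j<L$ and $\rho\le s\le4Q\rho$,
\[
\Prob(\mathcal B,\ \phi_j\text{ is not flat at scale }s)\le C(j+1)^2\sigma^2/s^2,
\]
where $C$ may depend on the constants in (a)--(c), but not on $R$ or $Q$.
\end{lemma}

\begin{proof}
Let $\Gamma_j=\{(y,z):y\in\partial\phi_j(z)\}$, and put
\[
\Delta_j(y,z)=|y-\nabla\bar\phi(z)|+\dist\big((y,z),\Gamma_j\big).
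\]
We have $(Y_{j+1},Z_j)\in\Gamma_j$, and $(Y,Z)$ is independent of $\phi_j$. So \eqref{eq:slow} and \eqref{eq:tau} give
\[
\E\int\Delta_j^2\ud\gamma=\E\,\Delta_j(Y,Z)^2\le C(j+1)^2\sigma^2 .
\]
Let $r=2s/a$, so that $r,2r\in[r_i,r_i']$. Consider the inequality
\begin{equation}\label{eq:net}
\int_{B(Y,2r)\times\R^n}\Delta_j^2\ud\gamma<g_-|B_1|(\eta r)^{n+2}.
\end{equation}
The point $Y$ is independent of $\phi_j$ and has density at most $g_+$. The left side therefore has expectation at most $Cr^n(j+1)^2\sigma^2$. By Markov's inequality, \eqref{eq:net} fails with probability at most $C(j+1)^2\sigma^2/s^2$. We show that $\mathcal B$ and \eqref{eq:net} imply flatness.

Let $|h|\le r$. The ball $B(Y+h,\eta r)$ lies in $\Omega$, so its $\nu$-measure is at least $g_-|B_1|(\eta r)^n$. By \eqref{eq:net}, there is a point $(\tilde y,\tilde z)$ with $\tilde y$ in that ball, $|\tilde z|\le D$ and $\Delta_j(\tilde y,\tilde z)\le\eta r$. In particular, $\nabla\bar\phi(\tilde z)$ is within $2\eta r$ of $Y+h$. Apply \eqref{eq:diff} to $\tilde z\in\partial u(\nabla\bar\phi(\tilde z))$ at scale $2r$, and to $Z\in\partial u(\bar Y)$ at scale $r$. Since $|\bar Y-Y|\le M_1\sigma\le\eta r$, we get
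\[
|\tilde z-\nabla u(Y)-Ah|\le2(1+\Lambda)\eta r,\qquad|Z-\nabla u(Y)|\le(1+\Lambda)\eta r .
\]
Consequently, for every $|h|\le r$ there is $(y',z')\in\Gamma_j$ with
\begin{equation}\label{eq:netpoint}
|y'-Y-h|\le2\eta r,\qquad|z'-Z-Ah|\le7\Lambda\eta r .
\end{equation}

Now let $|z-Z|\le s$ and $y\in\partial\phi_j(z)$. Put $h_0=A^{-1}(z-Z)$ and $w=y-Y-h_0$, and suppose that $w\ne0$. Use \eqref{eq:netpoint} with
\[
h=h_0+tA^{-1}w/|w|,\qquad t=14\Lambda\eta r .
\]
This is allowed because $|h_0|\le r/2$ and $t/a\le r/2$. We obtain
\[
z'-z=t\,(w/|w|+e'),\qquad y'-y=-w+e'',
\]
with $|e'|\le\frac12$ and $|e''|\le16\Lambda\eta r/a$. Monotonicity of $\Gamma_j$ gives $(y'-y)\cdot(z'-z)\ge0$, and hence $|w|/2\le3|e''|/2$. Therefore $|w|\le96\Lambda\eta s/a^2=\varepsilon s$.
\end{proof}

Put $s_0=8\Lambda\rho$ and $U=B(Y,2s_0/a)$. On $\mathcal B$ we have $U\subset\Omega$. Define two events on $\mathcal B$:
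\begin{itemize}
\item $\mathcal F_0$: the function $\phi_0$ is flat at scale $s_0$, and $U$ contains at most $m$ targets of step $0$;
\item $\mathcal F_1$: for $1\le j<L_Q$, the function $\phi_j$ is flat at every scale $s=2^l\rho$, $l\in\mathbb Z$, with $q^{j-1}\rho\le s\le4Q\rho$.
\end{itemize}
By Markov's inequality and (d), the ball $U$ contains more than $m$ targets with probability at most $\kappa/10$. By Lemma \ref{lem:flat}, the probability that $\mathcal B$ holds and one of the flatness conditions fails is at most
\begin{equation}\label{eq:flatprob}
\frac{C}{R^2}\sum_{j\ge0}(j+1)^2q^{-2j}\le\frac{\kappa}{10},
\end{equation}
provided $R_1$ is large. The constant $C$ does not depend on $R$ or $Q$. Hence
\begin{equation}\label{eq:good}
\Prob(\mathcal B\cap\mathcal F_0\cap\mathcal F_1)\ge\kappa/4 .
\end{equation}

\subsubsection{The batch pushes a particle in the unstable direction}

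The scale $\rho$ is much larger than a typical displacement, and we know nothing about the potentials below it. We therefore need the particle to jump to scale $\rho$ in one step. On $\mathcal B$, choose measurably a unit eigenvector $e$ of $A$ for its smallest eigenvalue, and let
\[
\mathcal K=\{|Y_1-Y-\rho e|\le\rho/4\}.
\]

\begin{lemma}\label{lem:kick}
Almost surely on $\mathcal B$, we have $\Prob(\mathcal K\mid X,Y)\ge\omega\,\Prob(\mathcal F_0\mid X,Y)$.
\end{lemma}

\begin{proof}
Condition also on the companions $z_2,\dots,z_N$, and put $z_1=Z$. Almost surely these points are distinct. List the targets as $\mathbf y=(y_1,\dots,y_N)$, where $y_l$ is assigned to $z_l$. Thus $y_1=Y_1$. The optimal assignment is unique for almost every target batch, so $\mathbf y$ has density
\begin{equation}\label{eq:density}
N!\,\mathbf 1_{\mathcal O}(\mathbf y)\prod_{l=1}^Ng(y_l),
\end{equation}
where $\mathcal O$ is the set of lists for which the identity is an optimal assignment. We regard $\mathcal F_0$ and $\mathcal K$ as subsets of $\mathcal O$, and we construct a map from the first to the second.

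Let $\mathbf y\in\mathcal F_0$. Put
\[
y^*=Y+2\rho e,\qquad\ell(z)=\phi_0(Z)+y^*\cdot(z-Z),\qquad S=\{l:\phi_0(z_l)\le\ell(z_l)\}.
\]
Then $1\in S$. If $|z-Z|=s_0$, integrating \eqref{eq:flat} along the segment from $Z$ to $z$ gives
\[
\phi_0(z)-\ell(z)\ge\frac{s_0^2}{2\Lambda}-\varepsilon s_0^2-2\rho s_0=\Big(\frac1{4\Lambda}-\varepsilon\Big)s_0^2>0 .
\]
The convex set $\{\phi_0\le\ell\}$ contains $Z$, so it lies in $B(Z,s_0)$. By Lemma \ref{lem:insert}, $y_l\in\partial\phi_0(z_l)$ for all $l$. So \eqref{eq:flat} shows that $y_l\in U$ for $l\in S$. In particular $|S|\le m$.

Let $\Psi_S\mathbf y$ be the list obtained by replacing $y_l$ with $(y_l+y^*)/2$ for each $l\in S$. For every $l$, the $l$th entry of the new list is a subgradient at $z_l$ of the convex function
\[
\tfrac12\phi_0+\tfrac12\max\{\phi_0,\ell\}.
\]
Hence $\Psi_S\mathbf y\in\mathcal O$. Since $|y_1-Y|\le\varepsilon s_0\le\rho/2$, the new first entry is within $\rho/4$ of $Y+\rho e$. Thus $\Psi_S\mathbf y\in\mathcal K$.

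Partition $\mathcal F_0$ into sets $\mathcal F_{0,S}$ according to the value of $S$. For fixed $S$, the map $\Psi_S$ is affine and injective, with Jacobian $2^{-n|S|}$. It keeps the modified targets in $U\subset\Omega$, because $y^*\in U$. By \eqref{eq:density}, the conditional probabilities satisfy
\[
\Prob(\Psi_S\mathcal F_{0,S})\ge\big(2^{-n}g_-/g_+\big)^m\,\Prob(\mathcal F_{0,S}).
\]
A list in $\Psi_S\mathcal F_{0,S}$ has at most $m$ entries in $U$, and $S$ is a subset of their indices. So each list belongs to at most $2^m$ of these images. Sum over $S$ and average over the companions.
\end{proof}

\subsubsection{Exponential escape}

\begin{proof}[Proof of Proposition \ref{prop:escape}]
Given $(X,Y)$, the events $\mathcal K$ and $\mathcal F_0$ depend only on the batch of step $0$, while $\mathcal F_1$ depends only on later batches. Lemma \ref{lem:kick} and \eqref{eq:good} therefore give
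\begin{equation}\label{eq:lower}
\Prob(\mathcal B\cap\mathcal K\cap\mathcal F_1)\ge\omega\,\Prob(\mathcal B\cap\mathcal F_0\cap\mathcal F_1)\ge\omega\kappa/4 .
\end{equation}
Put $h_j=Y_j-Y$. We claim that on $\mathcal B\cap\mathcal K\cap\mathcal F_1$ there is $j\le L_Q$ with $|h_j|\ge Q\rho$.

At most $n-1$ eigenvalues of $A$ exceed $1-\kappa$. So $[1-\kappa,1-\kappa/2]$ contains an open interval $(b,b')$ of length $\kappa/(2n)$ with no eigenvalue. Let $\Pi_+$ and $\Pi_-$ be the spectral projections for the eigenvalues at most $b$ and at least $b'$, respectively. Then $\Pi_+e=e$, and
\begin{equation}\label{eq:gap}
\frac1b\ge1+\frac\kappa2,\qquad\frac1b-\frac1{b'}\ge\frac\kappa{2n}.
\end{equation}
Write $p_j=|\Pi_+h_j|$. We prove by induction that
\begin{equation}\label{eq:cone}
|\Pi_-h_j|\le p_j\qquad\text{and}\qquad p_j\ge q^{j-1}\rho/2,
\end{equation}
up to time $L_Q$ or the first time that $|h_j|\ge Q\rho$. For $j=1$ this follows from $\mathcal K$.

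Assume \eqref{eq:cone}, with $j<L_Q$ and $|h_j|<Q\rho$. Since $j/q^{j-1}$ is bounded, \eqref{eq:tau} shows that for $R_1$ large,
\begin{equation}\label{eq:drift}
|Z_j-Z-h_j|\le C_1jM\sigma\le\varepsilon a\,q^{j-1}\rho/2\le\varepsilon a\,p_j .
\end{equation}
Choose $s=2^l\rho$ with $2|h_j|\le s<4|h_j|$. Then $q^{j-1}\rho\le s\le4Q\rho$, so $\phi_j$ is flat at scale $s$. Also $|Z_j-Z|\le s$. By \eqref{eq:step}, \eqref{eq:flat} and \eqref{eq:drift},
\[
|h_{j+1}-A^{-1}h_j|\le\varepsilon s+\varepsilon p_j\le(4\sqrt2+1)\varepsilon p_j\le\frac{\kappa}{4n}p_j .
\]
Together with \eqref{eq:gap}, this gives
\[
p_{j+1}\ge\Big(\frac1b-\frac\kappa{4n}\Big)p_j\ge qp_j,\qquad
|\Pi_-h_{j+1}|\le\Big(\frac1{b'}+\frac\kappa{4n}\Big)p_j\le p_{j+1}.
\]
The induction is complete. The claim follows because $q^{L_Q-1}\ge2Q$.

On the other hand, Chebyshev's inequality, \eqref{eq:slow} and \eqref{eq:Q} give
\[
\Prob\Big(\max_{j\le L_Q}|h_j|\ge Q\rho\Big)\le\sum_{j=1}^{L_Q}\frac{j^2M^2\sigma^2}{Q^2\rho^2}\le\frac{L_Q^3M^2}{Q^2}<\frac{\omega\kappa}4 .
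\]
This contradicts \eqref{eq:lower}.
\end{proof}

\subsection{Discrete algorithm}\label{sec:finite}

Let $x_1,x_2,\ldots\in\supp\mu$ and $y_1,y_2,\ldots\in\Omega$ be fixed sequences whose empirical measures converge weakly to $\mu$ and $\nu$. Independent samples have this property almost surely. The data are the first $N_0$ terms of each sequence, where $N_0$ is a multiple of $N$. The map is stored as a table $T_k^1,\dots,T_k^{N_0}\in\R^n$ of its values at the source points. One epoch consists of the following steps.

\begin{enumerate}
\item Put $\theta_k=\vartheta\big(N_0^{-1}\sum_i|T_k^i-x_i|^2\big)$.
\item Shuffle the source data and the target data, uniformly and independently, and cut both into batches of size $N$.
\item In each pair of batches, assign the points $(1-\theta_k)T_k^i+\theta_kx_i$ optimally to the targets, with any rule for ties. Let $T_{k+1}^i$ be the target assigned to $i$.
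\end{enumerate}

The shuffling is the only source of randomness that the algorithm needs.

\begin{theorem}\label{thm:finite}
Let Assumption \ref{ass} hold, and fix $\vartheta$ and $\delta>0$. For every sufficiently large $N$, and then every sufficiently large multiple $N_0$ of $N$,
\[
\E\,\frac1{N_0}\sum_{i=1}^{N_0}|T_k^i-\bar T(x_i)|^2\le\delta
\]
for every initial table and all $k\ge\delta N^{2/n}$. The threshold for $N_0$ may depend on $N$ and on the data sequences.
\end{theorem}

\begin{proof}
Take $N$ so large that Theorem \ref{thm:main}(ii) holds with $\delta/2$ and that $k_*=\lceil\delta N^{2/n}/2\rceil$ satisfies $k_*+1\le\delta N^{2/n}$. Let $\mathcal S$ be the compact set of couplings $\pi$ of $\mu$ and $\nu$ with $\pi\le N\mu\otimes\nu$. Let $\Phi:\mathcal S\to\mathcal S$ be one step of Definition \ref{def}. Write $\hat\pi_k$ for the empirical measure of the pairs $(x_i,T_k^i)$.

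Suppose that lists with convergent empirical measures are shuffled and cut into blocks of fixed size $N$. Then the empirical distribution of the blocks converges in probability to the corresponding product measure. Indeed, any two distinct blocks are asymptotically independent with that law, so the average of a bounded continuous test function has the right limiting mean and vanishing variance. This has two consequences as $N_0\to\infty$.

\begin{enumerate}
\item[(1)] The distance from $\hat\pi_{k+1}$ to $\mathcal S$, in a metric for weak convergence, tends to zero in probability, uniformly in the current table. Indeed, the marginals of $\hat\pi_{k+1}$ are the empirical measures of the data. Moreover, $\hat\pi_{k+1}$ is dominated by the measure that gives mass $1/N_0$ to each source--target pair sharing a batch, and that measure converges to $N\mu\otimes\nu$.
\item[(2)] If a sequence of tables with values in $\Omega$ has empirical measures tending to $\pi\in\mathcal S$, then the empirical measures after one epoch tend to $\Phi(\pi)$ in probability. Indeed, the step sizes converge. Under the limiting product measure the optimal assignment is almost surely unique, and hence locally constant in the batch and the step size.
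\end{enumerate}

Suppose that the conclusion fails along a sequence $N_0\to\infty$, with some initial tables and times $k=k(N_0)\ge k_*+1$. By (1), a subsequence of $\hat\pi_{k-k_*}$ converges in law to a random element $\pi$ of $\mathcal S$. By (2) and the Markov property, $\hat\pi_k$ converges in law to $\Phi^{k_*}(\pi)$. The function $|y-\bar T(x)|^2$ is bounded on $\supp\mu\times\Omega$, and it is continuous almost everywhere for every element of $\mathcal S$. So the expected error converges to
\[
\E\int|y-\bar T(x)|^2\ud\Phi^{k_*}(\pi)\le\delta/2,
\]
a contradiction.
\end{proof}

\begin{remark}
A problem in dimension $n\le2$ can be padded to dimension three by appending independent uniform coordinates to the source and the target. If the padded measures satisfy Assumption \ref{ass}, the theorems apply to the padded iteration, whose optimal map is $\bar T\times\Id$. We make no claim for the unpadded iteration in these dimensions.
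\end{remark}

\section{Examples}\label{sec:ex}

\subsection{The full batch can stay at the worst map}\label{sec:full}

In the full-batch iteration, the assignment is replaced by exact optimal transport from the law of $Z_k$ to $\nu$. Consider the coupling of $\mu$ and $\nu$ that \emph{maximizes} the quadratic cost. By Brenier's theorem it has the form $X=-\nabla w(Y)$ with $w$ convex. Suppose that $\nabla w$ is Lipschitz on $\Omega$ and that $\tau_+\mathrm{Lip}(\nabla w)<1$. Then
\[
Y+\tau X=\nabla\big(\tfrac12|\cdot|^2-\tau w\big)(Y),
\]
and the function on the right is strongly convex on $\Omega$. Exact optimal transport therefore sends $Y+\tau X$ back to $Y$. So the worst coupling is a fixed point for all sufficiently small step sizes.

For instance, let $\mu=\nu$ be uniform on $[-1,1]^n$, $n\ge3$, and fix $\theta<1/2$. Then $\bar T=\Id$, while $-\Id$ is a fixed point. The same happens with finite data. Take the sources and the targets to be the same centrally symmetric set of distinct points, and let $T_0^i=-x_i$. With one batch, $N=N_0$, the points $-(1-2\theta)x_i$ are assigned to $-x_i$ at every epoch. If these data sets equidistribute and $1\ll N\ll N_0$, Theorem \ref{thm:finite} shows that the same initialization and step size lead to an arbitrarily small mean squared error.

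\subsection{A target with disconnected support}

Convexity cannot simply be removed from Theorem \ref{thm:main}(ii). Let $n\ge5$, and let $\mu=\nu$ be uniform on the two unit balls centered at $\pm3e_1$. Take a constant step with $\tau<1/8$, and start from $Y_0=-X$.

If $Y_k$ lies in the ball around $\pm3e_1$, then $Z_k$ lies within $1+4\tau$ of its center. For two such sources $z_\pm$, and targets $y_\pm$ in the corresponding balls,
\[
(z_+-z_-)\cdot(y_+-y_-)\ge8-64\tau>0 .
\]
An optimal assignment thus never moves particles between the balls in both directions. The number of particles that change balls is the absolute difference of two independent $\mathrm{Bin}(N,\frac12)$ variables, and its mean is at most $\sqrt N$. By exchangeability, a particle changes balls during the first $k$ steps with probability at most $k/\sqrt N$. The balls are at distance $4$, so for all $k\le N^{2/n}$,
\[
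\E|Y_k-\bar T(X)|^2\ge16\big(1-N^{2/n-1/2}\big),
\]
and the right side tends to $16$.

\section{Conclusion and future work}\label{sec:concl}

Under Assumption \ref{ass}, the nonparametric DPOT iteration with large random batches approaches the optimal transport map from every initialization. The full-batch iteration need not do so. The sampling error of the assignment step, usually treated as a defect, is what removes the spurious fixed points.

The result has three limits. It treats the values of the map as free variables, so it does not cover the optimization or approximation error of a neural network. It gives no rate in $N$, since the pigeonhole argument over scales produces constants of tower type. It is also a statement about the dynamics for a given step size, and it does not claim that iterating is faster than matching source and target batches directly. Natural next questions are a polynomial error rate and the unpadded planar case, where matching displacements exceed $N^{-1/2}$ by a logarithmic factor.

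\appendix
\section{Supplementary results and proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:bias}}

For $n\ge5$, \cite[Theorem 2]{Chi} states that
\[
\E\,|W_2^2(\mu'_N,\nu_N)-W_2^2(\mu',\nu)|\le CN^{-2/n},
\]
uniformly over measures supported in a fixed bounded set. Empirical second moments are unbiased, so the claim follows.

Let $n\in\{3,4\}$. We use the known bound $\E W_2^2\le CN^{-2/n}$ for two independent empirical measures of $N$ uniform points in $[0,1]^n$, $n\ge3$; see \cite{GT}. The same bound holds on the flat torus, where distances are smaller. Folding the torus onto the cube, we can write $\nu$ as the image of the uniform law on the torus under a Lipschitz map $F$.

Match two independent uniform samples on the torus optimally, breaking ties uniformly. Let $\xi$ be the first point and $\tilde\xi$ its partner. By translation invariance, $\dist(\xi,\tilde\xi)$ is independent of $\xi$. Its second moment is at most $C\sigma^2$. The points $V=F(\xi)$ and $\tilde V=F(\tilde\xi)$ both have law $\nu$.

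Let $w$ be a convex $D$-Lipschitz function on $\R^n$ with $(\nabla w)_\sharp\nu=\mu'$. Applying $\nabla w\circ F$ to the first sample and $F$ to the second gives independent samples from $\mu'$ and $\nu$. With the torus matching as a competitor,
\[
\MC(\mu',\nu)-\E\,\MC(\mu'_N,\nu_N)\le\E[\nabla w(V)\cdot(V-\tilde V)]=\E\,b(V,\tilde V-V),
\]
where $b(y,h)=w(y+h)-w(y)-\nabla w(y)\cdot h$. This function is nonnegative and convex in $h$. With $s=r\sqrt n$, the ball $\bar B_r$ lies in the convex hull of the points $\pm se_l$. Hence
\[
\sup_{|h|\le r}b(y,h)\le\sum_{l=1}^n\big(w(y+se_l)+w(y-se_l)-2w(y)\big).
\]
The integral of the $l$th term along a line parallel to $e_l$ is at most $2Ds^2$. So $\int\sup_{|h|\le r}b(y,h)\ud\nu(y)\le Cr^2$. Apply this with $r=\mathrm{Lip}(F)\dist(\xi,\tilde\xi)$, which is independent of $V$, to get $\E\,b(V,\tilde V-V)\le C\sigma^2$. \qed

\subsection{Proof of Lemma \ref{lem:insert}}

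The number $\phi(z)$ is the optimal value when the first source is $z$. This proves the claim for $i=1$. Let $i\ge2$ and $j_0=\alpha(1)$. The restriction of $\alpha$ to $\{2,\dots,N\}$ has value $m_{j_0}$.

Replace the first source by a second copy of $z_i$, and let $\alpha'$ be an optimal assignment for this new list. Its value is $\phi(z_i)$. Follow the alternating path
\[
i_1=(\alpha')^{-1}(j_0),\quad j_1=\alpha(i_1),\quad i_2=(\alpha')^{-1}(j_1),\quad\dots
\]
until it first reaches a source $i_t\in\{1,i\}$. This happens because the path cannot repeat before reaching source $1$. Exchanging the two copies of $z_i$ in $\alpha'$ if necessary, we may assume that $i_t=1$.

Exchange the edges of the two assignments along the path. This produces two new assignments with the same total value $m_{j_0}+\phi(z_i)$. One of them assigns $\{2,\dots,N\}$ to the targets other than $j_0$, so its value is at most $m_{j_0}$. The other is a full assignment of the new list that sends $i$ to $\alpha(i)$, so its value is at most $z_i\cdot y_{\alpha(i)}+m_{\alpha(i)}$. Hence $z_i\cdot y_{\alpha(i)}+m_{\alpha(i)}\ge\phi(z_i)$, which gives $y_{\alpha(i)}\in\partial\phi(z_i)$. \qed

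\subsection{Proof of Lemma \ref{lem:diff}}

We may assume that $\beta<|\Omega|$. Constants below may depend on $\beta$, $D$ and $\Omega$.

\emph{Step 1: a Lipschitz set.} The measure $\Delta u$ has bounded mass on $\Omega+B_1$. By the weak maximal inequality, there is a compact $G\subset\Omega$ with $|\Omega\setminus G|\le\beta/2$ such that $\Delta u(B(y,r))\le Cr^n$ for $y\in G$ and $r\le1$.

Let $y\in G$ and $p\in\partial u(y)$. By Green's formula, the nonnegative convex function $h\mapsto u(y+h)-u(y)-p\cdot h$ has mean at most $Cr^2$ on $B_r$. It is therefore at most $Cr^2$ on $B_{r/2}$, and its subgradients on $B_{r/4}$ have norm at most $Cr$. So $u$ is differentiable at $y$. Using the Lipschitz bound for large $h$, we obtain
\begin{equation}\label{eq:pointlip}
|z-\nabla u(y)|\le C|h|\qquad\text{for }y\in G,\ h\in\R^n,\ z\in\partial u(y+h).
\end{equation}
Since $A^u_r(y)=\int\nabla u(y-h)\otimes\nabla\chi_r(h)\ud h$, it follows that $0\le A^u_r(y)\le\Lambda I$ on $G$, for all $r$ and some $\Lambda\ge1$.

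Define $v:\R^n\to\R^{n+1}$ as follows. Its first $n$ coordinates are a bounded Lipschitz extension of $\nabla u|_G$, and its last coordinate is $\dist(\cdot,G)$. Multiply it by a fixed cutoff equal to one on $\Omega+\bar B_1$. Then $v$ is $C$-Lipschitz and $\|Dv\|_{L^2}\le C$.

\emph{Step 2: choice of the range.} Let $\zeta\in(0,1)$ be small, and put $\Theta=\zeta^{-2}$. Let $v_s$ be the convolution of $v$ with the Gaussian density of covariance $s^2I$. Then $\|v-v_s\|_\infty\le Cs$ and $\|D^2v_s\|_\infty\le C/s$. Put
\[
s_i=\zeta r_i,\qquad t_i=r_i'/\zeta,\qquad w_i=v_{s_i}-v_{t_i}.
\]
Since $t_i\le s_{i+1}$, the Fourier multipliers defining the $w_i$ are nonnegative and their sum is at most one. By Plancherel's theorem, $\sum_i\|Dw_i\|_{L^2}^2\le C$. Choose $i$ with $\|Dw_i\|_{L^2}^2\le C/J$.

For $J$ large in terms of $\zeta$, the Hardy--Littlewood maximal function of $|Dw_i|$ is at most $\zeta$ outside a set of measure $\beta/2$. Let $E$ be the part of $G$ outside that set. For $y\in E$, integration along rays shows that $|w_i-w_i(y)|$ has mean at most $\zeta r$ on $B(y,r)$, for every $r$. As $w_i$ is $C$-Lipschitz, this bound on the doubled ball gives
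\[
\sup_{|h|\le r}|w_i(y+h)-w_i(y)|\le C\zeta^{1/(n+1)}r .
\]
Write $v=(v-v_{s_i})+w_i+v_{t_i}$, and put $\tilde A=Dv_{t_i}(y)$. With $\zeta'=C\zeta^{1/(n+1)}$, we obtain
\begin{equation}\label{eq:vaff}
|v(y+h)-v(y)-\tilde Ah|\le\zeta'r\qquad\text{for }|h|\le r,\ r\in[r_i,r_i'].
\end{equation}

\emph{Step 3: return to $u$.} The last coordinate of $v$ is nonnegative and vanishes at $y$. Adding \eqref{eq:vaff} for $h$ and $-h$ in that coordinate gives $\dist(y+h,G)\le2\zeta'r$. Apply \eqref{eq:pointlip} at a point of $G$ nearest to $y+h$, and use the Lipschitz bound for $v$. For $z\in\partial u(y+h)$ this gives
\[
|z-\nabla u(y)-A'h|\le C\zeta'r,
\]
where $A'$ consists of the first $n$ rows of $\tilde A$. Inserting this bound with $r=r_i$ in the formula for $A^u_{r_i}(y)$ gives $|A^u_{r_i}(y)-A'|\le C\zeta'$. Hence \eqref{eq:diff} holds once $\zeta$ is small enough in terms of $\eta$. \qed

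\end{document}
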